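\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\Hz}{\mathcal H_0^1}
\newcommand{\Hs}{\mathsf H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{\bf On Controllability of $N$-dimensional Hyperbolic Equations whose Degeneracy is Distributed by a Measure}
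\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\partial_t^2u-\Div(a\nabla u)=\chi_\om f$ in a bounded domain $\Om\subset\R^N$, $N\ge2$. Here $\log a$ is the logarithmic potential of a finite positive measure $\mu$ with compact support and with atoms of mass less than two. This includes $a=\prod_n|x-x_n|^{\alpha_n}$ with a dense set of degenerate points. The control region $\om$ contains a neighborhood of the whole boundary. We prove exact controllability in large time whenever a neighborhood of $\Om\setminus\om$ carries a function that is Lipschitz and strictly convex, in the sense of distributions, for the metric $a^{-1}dx^2$. No control is needed at the degenerate points. Such a function always exists if $\mu(\R^N)<2$, and the constant $2$ is sharp. The control time is not explicit.
\end{abstract}

\section{Introduction}

A wave equation is exactly controllable if a force acting in a subregion can steer any state of finite energy to any other. For smooth coefficients this property is governed by the rays of geometric optics \cite{BLR}. When the principal coefficient has zeros, rays are no longer defined there and solutions lose regularity. Both microlocal and multiplier arguments then have to be reconsidered.

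Degenerate wave equations in one dimension were treated in \cite{Gu,ACL} for boundary degeneracy and in \cite{BC} for interior degeneracy. In higher dimensions, Yang and Wu \cite{YW} studied the coefficient $|x|^\alpha$ with a control region containing the origin. Yang and Guo \cite{YG} obtained boundary controllability for this coefficient, and boundary stabilization is studied in \cite{YGSZ}. These works use weights or multipliers centered at the single degenerate point. In their concluding remarks, Yang and Wu ask how a multiplier can be built for several degenerate points, and for countably many, such as the rational points of a sphere. They suggest adding a control around each point.

The general theory does not cover this question. Geometric control is available for $C^1$ metrics and their small Lipschitz perturbations \cite{BDL}, while observability can fail for H\"older coefficients \cite{CZ}. Yao's convexity criterion \cite{Yao} requires a smooth metric. Ervedoza, Imba, Mercado and Osses \cite{EIMO} allow measurable coefficients, but assume uniform ellipticity and $x\cdot\nabla a\le\beta a$ with $\beta<2$. The latter inequality fails near any degenerate point other than the origin. An isolated degenerate point is a cone point of the metric, and diffraction at such points is analyzed in \cite{CT,MW,Hi}. Baskin and Wunsch \cite{BW} proved nontrapping resolvent estimates for finitely many cone points, no three collinear and no two conjugate.

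In this paper the degeneracy is described by a measure $\mu$, which may charge a dense countable set, a Cantor set or a curve. For controls acting near the whole boundary, we prove that the convexity criterion remains valid as long as each atom has mass less than $2$. We also construct the required convex function whenever the total mass is less than $2$. In particular, the equation with
\[
a(x)=\prod_{n\ge1}|x-x_n|^{\alpha_n},\qquad \alpha_n>0,\qquad \sum_n\alpha_n<2,
\]
is exactly controllable in large time from any neighborhood of the boundary, for every bounded sequence $(x_n)$. If this sequence is dense in $\Om$, then $a$ is discontinuous almost everywhere in $\Om$ and is not uniformly elliptic on any ball. At total mass $2$ the conclusion can fail, even with controls around all degenerate points.

The proof is by contradiction, as in \cite{Bu}, but it uses the limit of the stress tensors instead of a measure on phase space. We normalize by quantities of Morawetz and Morrey--Campanato type \cite{Mo,PV}. The limit has tangent cones like those of the one-dimensional varifolds of Allard and Almgren \cite{AA}. Our weight functions come from Busemann functions \cite{CG}, combined in the manner of Perelman \cite{Pe}. Mollifying them produces a commutator, as in \cite{DL}, but here the commutator does not tend to zero. The main new step is to give it a sign. On the diffuse part of $\mu$ this is done by shifting the mollifier. Small atoms are absorbed by conical corrections of the weight. The finitely many remaining atoms are excluded by a maximum principle and a uniqueness property of the scattering operator of a cone, whose form goes back to Cheeger and Taylor \cite{CT}.

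Section \ref{S2} states the results. Section \ref{S3} treats well-posedness and the multiplier identity. Section \ref{S4} constructs the weight functions, and Section \ref{S5} proves the main estimate. Unique continuation is proved in Section \ref{S6} and controllability in Section \ref{S7}. Section \ref{S8} lists some open questions.

\section{Problems and main results}\label{S2}

Let $\Om\subset\R^N$, $N\ge2$, be a bounded domain, $Q=\Om\times(0,T)$ and $\Sigma=\partial\Om\times(0,T)$. We consider
\begin{equation}\label{EQ}
\begin{cases}
\partial_t^2u-\Div(a\nabla u)=\chi_\om f&\text{in }Q,\\
u=0&\text{on }\Sigma,\\
u(0)=u_0,\ \partial_tu(0)=u_1&\text{in }\Om.
\end{cases}
\end{equation}
Throughout the paper, $\mu$ is a finite positive Borel measure on $\R^N$ with compact support, and
\begin{equation}\label{a}
a(x)=\exp\int\log|x-y|\,d\mu(y),\qquad \mu(\{y\})<2\quad\text{for every }y.
\end{equation}
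The control region is an open set $\om\subset\Om$ such that, for some $\delta_0>0$,
\begin{equation}\label{collar}
\{x\in\Om:\dist(x,\partial\Om)<\delta_0\}\subset\om.
\end{equation}
Let $\Hz(\Om)$ be the completion of $C_0^\infty(\Om)$ for the norm $\|\sqrt a\nabla u\|_{L^2}$, and let $A=-\Div(a\nabla\cdot)$ be the associated operator in $L^2(\Om)$.

We write $r_y=|x-y|$, $e_y=(x-y)/r_y$ and $P_y=I-e_y\otimes e_y$, and omit the index when the center is clear. Set
\[
m=\frac\mu2,\qquad c=\sqrt a,\qquad b=\nabla\log c=\int\frac{e_y}{r_y}\,dm(y),\qquad
\Gamma_y(X)=\frac{\Sym(X\otimes e_y)-(X\cdot e_y)I}{r_y}.
\]

\begin{definition}
Let $O$ be open and let $G\in C(O)\cap W^{1,1}_\loc(O)$ be such that $X=c\nabla G$ is locally bounded. Define the matrix-valued distribution
\[
\Hs G=\Sym DX+\int\Gamma_y(X)\,dm(y)=\Sym(DX+X\otimes b)-(X\cdot b)I.
\]
We call $G$ \emph{convex} if $\Hs G\ge0$, and \emph{strictly convex} if $\Hs G\ge\gamma_0c^{-1}I$ for a constant $\gamma_0>0$.
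\end{definition}

For smooth positive $a$ we have $\Hs G=c\nabla_g^2G$, where $g=a^{-1}dx^2$. Thus these are the usual Riemannian notions. Our main estimate is the following.

\begin{theorem}\label{T1}
Let $K\subset\Om$ be compact, and suppose that there is a strictly convex function on a neighborhood of $K$. Then there are $C,\la_0>0$ such that
\begin{equation}\label{res}
\int_\Om\big(a|\nabla u|^2+\la^2|u|^2\big)dx\le C\int_\Om|Au-\la^2u|^2dx
\end{equation}
for all $\la\ge\la_0$ and all $u\in D(A)$ supported in $K$.
\end{theorem}

Low frequencies are handled by unique continuation.

\begin{theorem}\label{T2}
If $u\in D(A)$ satisfies $Au=\la^2u$ and vanishes on a nonempty open subset of $\Om$, then $u=0$.
\end{theorem}

Together these give controllability.

\begin{theorem}\label{T3}
Assume \eqref{collar}, and suppose that there is a strictly convex function on a neighborhood of $\Om\setminus\om$. Then there are $T_0,C>0$ such that, for $T\ge T_0$, every solution $z$ of \eqref{EQ} with $f=0$ and data $(z_0,z_1)\in\Hz(\Om)\times L^2(\Om)$ satisfies
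\begin{equation}\label{obs}
\int_\Om\big(a|\nabla z_0|^2+|z_1|^2\big)dx\le C\int_0^T\!\!\int_\om|\partial_tz|^2dx\,dt.
\end{equation}
Consequently \eqref{EQ} is exactly controllable in time $T$: for all $(u_0,u_1)$ and $(w_0,w_1)$ in $\Hz(\Om)\times L^2(\Om)$, there is $f\in L^2(Q)$ such that $(u(T),\partial_tu(T))=(w_0,w_1)$.
\end{theorem}

The convexity hypothesis can be verified without knowing where the degeneracy lies.

\begin{theorem}\label{T4}
Consider control regions satisfying \eqref{collar}.
\begin{enumerate}
\item[(i)] If $\mu(\R^N)<2$, then \eqref{EQ} is exactly controllable for large $T$.
\item[(ii)] For any $\mu$ as in \eqref{a}, there is $d_0=d_0(\mu,\Om)>0$ such that \eqref{EQ} is exactly controllable for large $T$ whenever $\Om\setminus\om$ is a finite disjoint union of compact sets of diameter less than $d_0$.
\item[(iii)] For every $\alpha\ge2$ there are $\mu$ as in \eqref{a} with total mass $\alpha$, a ball $\Om$ and a region $\om$ for which \eqref{EQ} is not exactly controllable in any time. For $\alpha=2$ one can take $a=|x-x_0|\,|x+x_0|$ with $|x_0|=1$, and $\om$ may contain balls around $\pm x_0$.
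\end{enumerate}
\end{theorem}

\section{Well-posedness}\label{S3}

Constants may depend on $N$, $\mu$ and $\Om$. Put
\[
\ka(y)=1-m(\{y\}),\qquad c_r(y)=\exp\int\log(|y-z|+r)\,dm(z),
\]
\[
m^*(y,r)=\int_{z\ne y}\min\Big(1,\frac r{|y-z|}\Big)dm(z).
\]
For each $y$ we have $m^*(y,r)\to0$ as $r\to0$. By compactness, both
\[
\sup_ym(B(y,2r))\qquad\text{and}\qquad\sup_y\int\frac r{r+|y-z|}\,dm(z)
\]
tend to $\max_ym(\{y\})<1$ as $r\to0$. Fix $\bar m\in(0,1)$ and $r_0>0$ such that both are at most $\bar m$ for $r\le r_0$. After a dilation we may assume $r_0=20$. Fix also $p\in(N,N/\bar m)$.

We say that \emph{weights $\tilde c_j$ converge to $\tilde c$} if they are locally uniformly bounded, $1/\tilde c_j$ is bounded in $L^p_\loc$, and $\log\tilde c_j\to\log\tilde c$ in $W^{1,1}_\loc$. Replacing $|x-z|$ by $(|x-z|^2+\delta^2)^{1/2}$ in the definitions gives smooth functions $c^\delta,a^\delta,b^\delta$. The weights $c^\delta$ decrease and converge to $c$ as $\delta\downarrow0$. Lemma \ref{Lw}(i),(ii) and Lemma \ref{Ldecay} hold for them uniformly in $\delta$, with the same proofs.

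\begin{lemma}\label{Lw}
Let $r\le s\le r_0$ and $B=B(y,r)$.
\begin{enumerate}
\item[(i)] We have $c\le c_r(y)$ on $B$ and $c_r(y)\le c_s(y)\le(s/r)^{\bar m}c_r(y)$. There is a probability measure $\hat m$ such that
\begin{equation}\label{jensen}
\Big(\frac{c_r(y)}{c(x)}\Big)^t\le C\int\Big(1+\frac{2r}{|x-z|}\Big)^{t\bar m}d\hat m(z),\qquad x\in B,\quad1\le t\le p.
\end{equation}
In particular $\int_B(c_r(y)/c)^p\le C|B|$.
\item[(ii)] There is $\bar q>2$ such that, if $v\in\Hz(B)$, or if $v\in W^{1,1}(B)$ has mean zero, then
\[
\Big(\frac1{|B|}\int_B|v|^{\bar q}\Big)^{2/\bar q}\le\frac{Cr^2}{c_r(y)^2}\,\frac1{|B|}\int_Ba|\nabla v|^2.
\]
\item[(iii)] If $s_j\to0$, $m^*(z_j,s_j)\to0$ and $\ka(z_j)\to\ka$, then the weights $c(z_j+s_jx)/c_{s_j}(z_j)$ converge to $|x|^{1-\ka}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0\le r\partial_r\log c_r\le\bar m$. For $x\in B$ we also have $|x-z|\le|y-z|+r\le|x-z|+2r$. The mass outside $B(y,2r_0)$ therefore contributes a bounded factor to $c_r/c$. Jensen's inequality for the remaining mass gives \eqref{jensen}.

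(ii) Let $1/q=1/2+1/p$. Then $\|\nabla v\|_{q}\le\|1/c\|_p\|c\nabla v\|_2$, and the Sobolev exponent $\bar q$ of $q$ exceeds $2$ because $p>N$.

(iii) The bounds follow from (i). With $w=(z-z_j)/s_j$, the logarithm of the rescaled weight is $\int\log\frac{|x-w|}{1+|w|}\,dm(z)$. The integrand has norm at most $C_R\min(1,|w|^{-1})$ in $W^{1,1}(B(0,R))$. Hence the points $z\neq z_j$ contribute $O(m^*(z_j,s_j))$.
\end{proof}

The proof shows that $\Hz(\Om)\subset W_0^{1,q}(\Om)$, and the latter space is compactly embedded in $L^2(\Om)$. Thus $A$ is positive and self-adjoint, with compact inverse. By the spectral theorem, \eqref{EQ} has a unique solution
\[
u\in C([0,T];\Hz(\Om))\cap C^1([0,T];L^2(\Om))
\]
for $(u_0,u_1,f)\in\Hz(\Om)\times L^2(\Om)\times L^2(Q)$, and the usual energy estimate holds.

The next lemma is our substitute for $H^2$ regularity.

\begin{lemma}\label{Ldecay}
There is $\sigma\in(0,1-\bar m)$ with the following property. Let $R\le r_0$ and $0\le\la R\le c_R(y)$. Let $u$ be a real solution of finite energy of $-\Div(a\nabla u)=\la^2u+f$ in $B(y,R)$. Then for $r\le R$,
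\[
M(y,r):=\frac{c_r(y)}r\int_{B(y,r)}\big(a|\nabla u|^2+\la^2u^2\big)\le C\Big(\frac rR\Big)^\sigma\Big(M(y,R)+\frac R{c_R(y)}\|f\|_{L^2}^2\Big).
\]
\end{lemma}

\begin{proof}
We omit the center $y$.

\textbf{Step 1.} Let $\Div(a\nabla w)=0$ in $B_s$ and $D(r)=\int_{B_r}a|\nabla w|^2$. We claim that, for some $\sigma_0\in(0,1)$,
\begin{equation}\label{harm}
D(r)\le C(r/s)^{1+\sigma_0}D(s).
\end{equation}
By Lemma \ref{Lw}(i), $a$ satisfies the $A_2$ condition on these balls, and $\int_{B_r}a\le C(r/s)^N\int_{B_s}a$. The H\"older estimate and Poincar\'e inequality for $A_2$ weights \cite{FKS} give, for some $\tau>0$ and $r\le s/4$,
\[
\Big(\operatorname*{osc}_{B_{2r}}w\Big)^2\le C(r/s)^{2\tau}s^2D(s)\Big/\int_{B_s}a.
\]
Caccioppoli's inequality then yields $D(r)\le C(r/s)^{N-2+2\tau}D(s)$. This proves \eqref{harm} for $N\ge3$.

Let $N=2$. On the unit circle, $v-\bar v$ is the convolution of $v'$ with $(\pi-t)/2\pi$, so that $\|v-\bar v\|_2^2\le\frac\pi6\|v'\|_1^2$. Since $D(r)=\int_{\partial B_r}a(w-\bar w)\partial_rw$ for almost every $r$, the Cauchy--Schwarz inequality gives
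\[
D(r)\le\frac{\pi}{2\sqrt3}\,k(r)^{1/2}\,rD'(r),\qquad k(r)=\frac1{2\pi r}\int_{\partial B_r}\frac{c_r^2}a.
\]
Call $r$ good if $\int\min(r/|y-z|,|y-z|/r)\,dm(z)\le\e^2$. By Fubini's theorem, the other radii have measure at most $C\e^{-2}$ with respect to $dr/r$. For good $r$, the mass in $\{\e<|y-z|/r<1/\e\}$ is at most $\e$, and the rest of $m$ contributes a factor $1+O(\e)$ to $c_r/c$ on $\partial B_r$. The means of $(1+2r/r_z)^{1/2}$ over $\partial B_r$ are bounded uniformly in $z$. Hence Jensen's and H\"older's inequalities give $k(r)\le1+O(\e)$. As $2\sqrt3>\pi$, a small $\e$ gives $rD'\ge(1+\sigma_0)D$ at good radii. Since $D$ is nondecreasing, \eqref{harm} follows.

\textbf{Step 2.} Compare $u$ in $B_s$ with the solution $w$ as above such that $u-w\in\Hz(B_s)$. Lemma \ref{Lw}(ii) gives
\begin{gather*}
\int_{B_s}a|\nabla(u-w)|^2\le\frac{Cs^2}{c_s^2}\int_{B_s}(\la^2u+f)^2,\\
\int_{B_r}u^2\le C\Big(\frac rs\Big)^N\int_{B_s}u^2+\frac{Cs^2}{c_s^2}\int_{B_s}a|\nabla u|^2.
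\end{gather*}
Consequently, for $0<t<1$,
\[
M(ts)\le C\Big[t^{\sigma_0}+\frac1t\Big(\frac{\la s}{c_s}\Big)^2\Big]M(s)+\frac Ct\,\frac s{c_s}\|f\|_{L^2}^2,\qquad\frac s{c_s}\le\Big(\frac sR\Big)^{1-\bar m}\frac R{c_R}.
\]
Take $\sigma<\min(\sigma_0,1-\bar m)$. If first $t$ and then $s/R$ are small, the coefficient of $M(s)$ is at most $t^\sigma$, and we can iterate. For the other values of $s$ we use $M(s)\le(R/s)M(R)$.
\end{proof}

Let $u\in D(A)$ be real with compact support in $\Om$. Extend it by zero and set $f=Au-\la^2u$ and
\[
S=c^3\nabla u\otimes\nabla u,\qquad E=c\,(a|\nabla u|^2+\la^2u^2),\qquad\Lambda=c\,(a|\nabla u|^2-\la^2u^2).
\]
Then $E=2\tr S-\Lambda$. Lemma \ref{Ldecay} gives $\int_{B(y,r)}E\le C_ur^{1+\sigma}$, so $\sup_y\int E/r_y<\infty$. For a bounded vector field $X$ we may therefore define
\[
\cF_y(X)=\int\Big(\Gamma_y(X):S-\frac{X\cdot e_y}{2r_y}\Lambda\Big)dx.
\]
Writing $S(\xi,\xi')=S\xi\cdot\xi'$, we have
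\begin{equation}\label{split}
\Gamma_y(X):S=\frac{S(P_yX,e_y)-(X\cdot e_y)\,P_y:S}{r_y}.
\end{equation}
The radial component $S(e_y,e_y)$ does not appear here. This is the reason for the extra factor $c$ in $S$.

\begin{lemma}\label{Lid}
For every Lipschitz vector field $X$ and Lipschitz function $\varphi$,
\begin{align}
\int DX:S-\frac12\int\Lambda\Div X+\int\cF_y(X)\,dm(y)&=\int fcX\cdot\nabla u,\label{id1}\\
\int\varphi\Lambda&=\int c\varphi fu-\int c^3u\nabla u\cdot(\nabla\varphi+\varphi b).\label{id2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{id2}, test the equation with $c^\delta\varphi u$ and use dominated convergence.

For \eqref{id1} we may assume that $X$ has compact support in $\Om$. Let $u^\delta\in H_0^1(\Om)$ solve $-\Div(a^\delta\nabla u^\delta)=Au$. Since $a^\delta\downarrow a$ and $C_0^\infty$ is dense in $\Hz$, the minima of the corresponding Dirichlet functionals converge. Hence $u^\delta\to u$ in $\Hz$ and $\int(a^\delta-a)|\nabla u^\delta|^2\to0$. Thus $c^\delta\nabla u^\delta\to c\nabla u$ in $L^2$. Multiplication by $c^\delta X\cdot\nabla u^\delta$ gives
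\[
\int\Big(DX+X\otimes b^\delta-\tfrac12(\Div X+3X\cdot b^\delta)I\Big):S^\delta=\int(\la^2u+f)\,c^\delta X\cdot\nabla u^\delta,
\]
where $S^\delta=(c^\delta)^3\nabla u^\delta\otimes\nabla u^\delta$. By Lemma \ref{Ldecay} with $\la=0$, we have $\int_{B(y,r)\cap\supp X}\tr S^\delta\le Cr^{1+\sigma}$ uniformly in $y$ and $\delta$. So we can pass to the limit in the terms containing $b^\delta$, first for each $y$ and then under $\int dm(y)$. Finally,
\[
2\int cuX\cdot\nabla u=-\int c\,(\Div X+X\cdot b)u^2.
\]
This holds for the truncations of $u$ by the product rule in $W^{1,1}\cap L^\infty$, and for $u$ by dominated convergence.
\end{proof}

\section{Convex weight functions}\label{S4}

If $\Hs G_1,\dots,\Hs G_n$ are measures, $X_i=c\nabla G_i$ and $\Phi\in C^2(\R^n)$, the product rule gives
\begin{equation}\label{chain}
\Hs\,\Phi(G_1,\dots,G_n)=\sum_i\partial_i\Phi\,\Hs G_i+c^{-1}\sum_{i,k}\partial_i\partial_k\Phi\,X_i\otimes X_k.
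\end{equation}
By approximation, a convex function $\Phi$ that is nondecreasing in each variable preserves convexity. In particular, maxima of convex functions are convex.

\begin{lemma}\label{Lcomp}
Let weights $\tilde c_j$ converge to $\tilde c$, and let $\Hs_j$ and $\tilde\Hs$ be the corresponding operators. Suppose that $G_j(0)$ is bounded, $X_j=\tilde c_j\nabla G_j$ is locally uniformly bounded, and $\Hs_jG_j\ge-k_jI/\tilde c_j$ with $k_j\to k$. Then along a subsequence $G_j\to G$ locally uniformly, $X_j\to\tilde c\nabla G$ in $L^1_\loc$, and $\tilde\Hs G\ge-kI/\tilde c$.
\end{lemma}

\begin{proof}
The $G_j$ are bounded in $W^{1,p}_\loc$ with $p>N$. The distributions $\Sym DX_j$ are bounded below by a bounded sequence in $L^1_\loc$, so they are locally bounded measures. Fields of bounded deformation embed compactly in $L^1_\loc$ \cite{TS}. We can now pass to the limit in each term.
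\end{proof}

Let $\Sp=\Sp^{N-1}$. For functions and tangent fields on $\Sp$, the symbol $\nabla$ denotes the covariant derivative. For $0<\ka\le1$ set
\[
Q_h=\ka^{-1}\nabla^2h+\ka hP,\qquad\cC_\ka=\{h\in C(\Sp):Q_h\ge0\text{ as a distribution}\}.
\]
For the weight $r^{1-\ka}$, direct computation away from the origin gives
\begin{equation}\label{cone}
G_0=\frac{r^\ka}\ka h(e)\quad\Longrightarrow\quad r^{1-\ka}\nabla G_0=he+\frac{\nabla h}\ka,\qquad\Hs G_0=\frac{Q_h}r.
\end{equation}
Averaging over rotations shows that smooth functions are uniformly dense in $\cC_\ka$, and that $h\in\cC_\ka$ means $h''+\ka^2h\ge0$ along great circles. In particular $\cC_\ka$ is stable under maxima. Variation of constants gives two facts for $h\in\cC_\ka$:
\begin{align}
h(\xi)+h(\xi')&\ge0&&\text{if a great circle arc of length $\pi/\ka$ joins $\xi$ to $\xi'$},\label{pair}\\
h(\xi)&\ge v\cdot\xi&&\text{for all $\xi$, with some vector $v$ of length }\max h.\label{lin}
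\end{align}
For \eqref{lin}, note that $\max h\ge0$ by \eqref{pair}. At distance $t\le\pi$ from a maximum point we have $h\ge(\max h)\cos\ka t\ge(\max h)\cos t$.

\begin{lemma}\label{Ltan}
Let $G$ be convex near $y$, $X=c\nabla G$ and $\ka=\ka(y)$. There is $h=h_y^G\in\cC_\ka$ such that, with $G_0$ as in \eqref{cone},
\[
\frac{c_\e(y)}\e\big(G(y+\e x)-G(y)\big)\to G_0\ \text{ locally uniformly},\qquad X(y+\e x)\to r^{1-\ka}\nabla G_0\ \text{ in }L^1_\loc
\]
as $\e\to0$. Moreover $X\cdot e_y\ge h(e_y)-Cm^*(y,r_y)$ almost everywhere near $y$.
\end{lemma}

\begin{proof}
The inequality $\Hs G(e,e)\ge0$ reads $\partial_r(X\cdot e)\ge X\cdot Pb$. On a segment of length $\rho$ starting at $y$, the integral of $|Pe_z|/r_z$ is at most the angle that the segment subtends at $z$. It vanishes for $z=y$. Hence $\int_0^\rho|Pb|\,dr\le Cm^*(y,\rho)$. For almost every direction, $X\cdot e$ therefore has an essential limit $h(e)$ at $r=0$, and the last assertion holds.

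By Lemmas \ref{Lw}(iii) and \ref{Lcomp}, the rescaled functions have convex subsequential limits $G_0$. Each satisfies $G_0(0)=0$ and $r^{1-\ka}\partial_rG_0=h(e)$. Thus the limit is unique, and $h\in\cC_\ka$ by \eqref{cone}.
\end{proof}

\begin{lemma}\label{Lbus}
Suppose that $m_0:=m(\R^N)<1$.
\begin{enumerate}
\item[(i)] There are $s>0$ and convex functions $\beta_1,\dots,\beta_n$ on $\R^N$ such that the fields $X_i=c\nabla\beta_i$ satisfy, almost everywhere,
\begin{equation}\label{span}
|X_i|\le1,\qquad\sum_i(X_i\cdot\xi)^2\ge s^2|\xi|^2\quad\text{for all }\xi\in\R^N.
\end{equation}
\item[(ii)] For every $q\in\R^N$ there is a function $D_q$ with $D_q(q)=0$, $D_q\ge r_q^2/C$, $|c\nabla D_q|\le C$ and $\Hs D_q\le2I/c$. The constant is uniform for $x$ and $q$ in a bounded set.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} The smooth metric $g^\delta=dx^2/a^\delta$ is complete, since $c^\delta\sim|x|^{m_0}$ at infinity. Let $\Pi$ be a two-plane and let $\perp$ denote the projection onto its orthogonal complement. The sectional curvature of $\Pi$ is $a^\delta\big(\tr_\Pi Db^\delta-|(b^\delta)^\perp|^2\big)$. By the Cauchy--Schwarz inequality,
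\[
\tr_\Pi Db^\delta=2\int\frac{|(x-y)^\perp|^2+\delta^2}{(r_y^2+\delta^2)^2}\,dm(y)\ge|(b^\delta)^\perp|^2.
\]
So $g^\delta$ has nonnegative curvature. We use two comparison theorems for its distance $d$ \cite{Pet}. The first states that $\nabla_{g^\delta}^2d(z,\cdot)^2\le2g^\delta$ and $\nabla_{g^\delta}^2d(z,\cdot)\le g^\delta/d(z,\cdot)$ as distributions. The second is Toponogov's theorem: if $d_i=d(z_i,\cdot)$ and $v_i=c^\delta\nabla d_i$, then almost everywhere
\begin{equation}\label{topo}
d(z_i,z_k)^2\le(d_i-d_k)^2+d_id_k|v_i-v_k|^2.
\end{equation}
Lemma \ref{Lcomp}, applied to $-d(q,\cdot)^2$ as $\delta\to0$, gives (ii).

\textbf{Step 2.} Let $\xi_1,\dots,\xi_n$ be a maximal $s$-separated subset of $\Sp$, so that $n\ge s^{1-N}/C$. Put $z_i=R\xi_i$ and $L=R^{1-m_0}/(1-m_0)$. As $R\to\infty$, we have $d_i/L\to1$ locally uniformly. A path from $z_i$ to $z_k$ has a piece of Euclidean length $R|\xi_i-\xi_k|/2$ in $B(0,2R)$, where $c^\delta\le3R^{m_0}$. Hence $d(z_i,z_k)\ge(1-m_0)Ls/6$ for $i\ne k$.

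By \eqref{topo}, on any compact set and for large $R$, the unit vectors $v_i(x)$ are $(1-m_0)s/7$-separated. For a unit vector $\xi$, the band $\{v\in\Sp:|v\cdot\xi|\le s\}$ contains at most $Cs^{2-N}$ such vectors. Fix $s$, depending only on $N$ and $m_0$, so small that this number is less than $n$. Then the $v_i$ satisfy \eqref{span}. Apply Lemma \ref{Lcomp} to $d_i(0)-d_i$, first as $R\to\infty$ and then as $\delta\to0$. Strong convergence preserves \eqref{span}.
\end{proof}

\begin{lemma}\label{Lweight}
\begin{enumerate}
\item[(i)] If $m(\R^N)<1$, every bounded open set carries a strictly convex function. In general, every point has a neighborhood carrying one.
\item[(ii)] Let $\psi$ be strictly convex on a neighborhood $O$ of a compact set $K$. Then there are $\tau>0$ and convex functions $G_q$ on $O$, for $q\in K$, such that
\[
h_q^{G_q}-\tau\in\cC_{\ka(q)}.
\]
The functions $|G_q|+|c\nabla G_q|$ are locally bounded uniformly in $q$.
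\end{enumerate}
\end{lemma}

\begin{proof}
Given $y$, let $m'$ be the restriction of $m$ to $B(y,2r_0)$, and let $c',\Hs'$ correspond to $m'$. Lemma \ref{Lbus} applies to $m'$. On $B(y,r_0)$ the function $c''=c/c'$ is smooth and positive, and
\begin{equation}\label{local}
\Hs G=c''\,\Hs'G+O(|c'\nabla G|).
\end{equation}

(i) If $m(\R^N)<1$, then $\sum_i\exp\beta_i$ is strictly convex on bounded sets, by \eqref{chain} and \eqref{span}. In general, take the $\beta_i$ of $m'$, normalized to vanish at $y$. By \eqref{chain} and \eqref{local}, for large $L$ the function $\sum_i\exp(L\beta_i)$ is strictly convex on the neighborhood of $y$ where all $|L\beta_i|<1$.

(ii) By a finite covering, it suffices to treat $q\in B(y,\rho)$, where $\rho\le1$ and $\overline{B(y,3\rho)}\subset O$. Take $\beta=(\beta_1,\dots,\beta_n)$ and $D_q$ for $m'$, and set
\[
V_q=\Phi(\beta-\beta(q)),\qquad\Phi(t)=|t|+\sum_it_i.
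\]
This function is convex for $m'$. Let $\mathbf h=(h_q^{\beta_i})_i$ and $h=h_q^{V_q}=\Phi(\mathbf h)$, where tangents are taken for $m'$. The fields $X_i^0$ of the tangents of the $\beta_i$ still satisfy \eqref{span}, and $\mathbf h=(X_i^0\cdot e)_i$. Hence $s\le|\mathbf h|\le\sqrt n$. We have $D^2\Phi(t)(v,v)=\dist(v,\R t)^2/|t|$. So \eqref{chain} and \eqref{cone} give, for $\xi\perp e$,
\[
Q_h(\xi,\xi)\ge\frac\ka{|\mathbf h|}\min_{t\in\R}\sum_i\big(X_i^0\cdot(\xi-te)\big)^2\ge\frac{\ka s^2}{\sqrt n}|\xi|^2.
\]
Thus $h-s^2/\sqrt n\in\cC_{\ka(q)}$.

Choose $L$ so that $V_q-LD_q<-1$ on $B(y,3\rho)\setminus B(y,2\rho)$. By \eqref{local}, there is $L'$ such that $L'\psi-LD_q$ and $L'\psi-LD_q+V_q$ are convex for $m$ in $B(y,3\rho)$. Both constants can be taken independent of $q$. Define
\[
G_q=L'\psi+\max(V_q-LD_q,-1)\ \text{ in }B(y,3\rho),\qquad G_q=L'\psi-1\ \text{ elsewhere}.
\]
Then $G_q$ is convex, and $h_q^{G_q}$ is the sum of $c''(q)h$ and an element of $\cC_{\ka(q)}$.
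\end{proof}

\section{Resolvent estimate}\label{S5}

In this section we prove Theorem \ref{T1}. We may assume that $u$ is real. Define
\[
\cN(y,\rho)=\sup_{0<s\le\rho}\bigg\{\frac1s\int_{B(y,s)}E+\int_{B(y,s)}\frac{P_y:S}{r_y}+\sup_W\bigg|\int_{B(y,s)}\frac{S(W(e_y),e_y)}{r_y}\bigg|\bigg\},
\]
where $W$ runs over the tangent fields on $\Sp$ with $\|W\|_{C^2}\le1$. The number $\cN=\sup_y\cN(y,\infty)$ is finite by Lemma \ref{Ldecay}. Since $\bar m<1$, inequality \eqref{jensen} with $t=1$ gives
\begin{equation}\label{MN}
M(y,s)=\frac1s\int_{B(y,s)}\frac{c_s(y)}cE\le C\cN,\qquad s\le r_0.
\end{equation}
In particular, the left side of \eqref{res} is at most $C\cN$. So if Theorem \ref{T1} fails, there are $u_j$ supported in $K$ with
\begin{equation}\label{contra}
\la_j\to\infty,\qquad\cN_j=1,\qquad f_j=(A-\la_j^2)u_j\to0\ \text{ in }L^2.
\end{equation}
We fix such a sequence for the rest of the section and derive a contradiction.

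\subsection{Estimates for the sequence}

Only centers in a fixed bounded set matter. For such $y$ and large $j$, define the local wavelength $\ell=\ell_j(y)\le r_0$ by $\la_j\ell=c_\ell(y)$. It is unique by Lemma \ref{Lw}(i), and it tends to zero uniformly in $y$.

\begin{lemma}\label{Lapr}
Let $s\le r_0$, and let $\varphi$ be supported in $\overline{B(y,s)}$ with $|\varphi|+s|\nabla\varphi|\le1$. Then
\begin{equation}\label{apr}
\int_{B(y,s)}E_j\le Cs\min\Big(1,\frac s\ell\Big)^\sigma,\qquad\Big|\int\varphi\Lambda_j\Big|\le Cs\min\Big(\frac s\ell,\frac\ell s\Big)^\sigma.
\end{equation}
In particular, $\Lambda_j\to0$ weakly as measures.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{MN} and Lemma \ref{Ldecay} with $R=\ell$. It implies the second when $s\le\ell$. Let $s\ge\ell$ and put $t=\la_js/c_s(y)\ge(s/\ell)^{1-\bar m}$. By \eqref{id2},
\[
\Big|\int\varphi\Lambda_j\Big|\le\frac st\Big(\|f_j\|_2\|\la_ju_j\|_2+\int_{B(y,s)}\big(s^{-1}+|b|\big)E_j\Big).
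\]
If $|z-y|\ge2s$, then $\int_{B(y,s)}E_j/r_z\le1$. Otherwise the first bound shows that this integral is at most $C\log(2+s/\ell_j(z))$. Since $c_s(z)$ and $c_s(y)$ are then comparable, this is at most $C\log(2+t)$. Hence $|\int\varphi\Lambda_j|\le Cst^{-1}\log(2+t)$, which suffices because $\sigma<1-\bar m$.
\end{proof}

Fix a smooth nonincreasing function $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\eta_s(r)=\eta(r/s)$. A \emph{cutoff between $s$ and $\rho$}, where $0<s\le\rho\le1$, is a smooth function $\zeta(r)$ supported in $[s,2\rho]$ with
\[
|\zeta|+r|\zeta'|+r^2|\zeta''|\le C,\qquad\int|\zeta'|\,dr\le C.
\]
An example is $\eta_\rho-\eta_s$.

\begin{lemma}\label{Lforce}
Let $\zeta$ be a cutoff between $s$ and $\rho$.
\begin{enumerate}
\item[(i)] Suppose that either $X=\zeta(r_z)H(e_z)$ with $\|H\|_{C^2(\Sp)}\le1$, or $X$ is supported in $\overline{B(z,2\rho)}$ with $|X|+\rho|DX|\le1$. Then for all $y$,
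\[
|\cF^j_y(X)|\le C\min(1,\rho/|y-z|).
\]
\item[(ii)] Let $h$ be a function and $W$ a tangent field on $\Sp$, bounded in $C^2$. If $s\ge\ell_j(z)$, then, with center $z$ and $\ka=\ka(z)$,
\begin{multline}\label{rad}
\bigg|\int\zeta'S_j(he+W,e)+\int\frac\zeta r\Big[S_j(\nabla h-\ka W,e)+(\nabla W+\ka hP):S_j\Big]\bigg|\\
\le C\Big(m^*(z,\rho)+\big(\ell_j(z)/s\big)^\sigma+\|f_j\|_2\Big).
\end{multline}
For $W=\ka^{-1}\nabla h$, the bracket equals $Q_h:S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $d=|y-z|$. The case $d\ge4\rho$ follows from $\int_{B(z,2\rho)}E_j\le2\rho$. Assume $d<4\rho$.

For the term containing $\Lambda_j$, use a dyadic partition of unity in $r_y$. Apart from a bounded number of shells with $r_y\approx d$, we have $|DX|\le C/r_y$, and the second bound in \eqref{apr} is summable. Each remaining shell contributes at most $C$, because $\cN_j=1$.

For the term containing $S_j$, replace $X$ in the two cases by
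\[
X'=X(y)\mathbf 1_{\{r_y<d\}}+\zeta(r_y)H(e_y)\mathbf 1_{\{r_y\ge d\}},\qquad X'=X(y)\mathbf 1_{\{r_y<\rho\}},
\]
respectively. In the first case $|X-X'|\le C\min(r_y/d,d/r_y)$, with $X'=X$ if $d=0$. In the second case the same bound holds with $\rho$ in place of $d$. Summing over dyadic shells shows that the replacement costs at most $C$. The radial factors in $X'$ have bounded variation, so they are superpositions of indicators of balls centered at $y$. By \eqref{split}, the contribution of $X'$ is at most $C\cN_j$.

(ii) Apply \eqref{id1} to $X=\zeta(he+W)$. Direct computation shows that $(DX+(1-\ka)\Gamma_z(X)):S_j$ is the integrand in \eqref{rad}. The points $y\ne z$ contribute at most $Cm^*(z,\rho)$, by (i). The remaining terms with $\Lambda_j$ are bounded by summing \eqref{apr} over the dyadic scales above $s$. The right side of \eqref{id1} is at most $C\|f_j\|_2$.
\end{proof}

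\subsection{The scale of the wavelength}

\begin{lemma}\label{Lwave}
Let $z_j$ be bounded and $\ell_j=\ell_j(z_j)$. Suppose that $m^*(z_j,\ell_j)\to0$ and $\ka(z_j)\to\ka$. Then every subsequence has a further subsequence with a far field $\phi\in L^2(\Sp;\mathbb C)$ having the following properties.
\begin{enumerate}
\item[(i)] For continuous $h$ and continuous tangent $W$, with center $z_j$,
\[
\lim_{R\to\infty}\lim_{j\to\infty}\int-\eta'_{R\ell_j}\,S_j(he+W,e)=\int_\Sp h|\phi|^2.
\]
\item[(ii)] If $\phi=0$, then $\int_{B(z_j,R\ell_j)}E_j/r\to0$ for every $R$.
\item[(iii)] $\big|\int_\Sp e\,|\phi|^2\big|\le2\pi(\ka^{-1}-1)\|\phi\|_2^2$.
\item[(iv)] If no great circle arc of length $\pi/\ka$ has both endpoints in $\supp\phi$, then $\phi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: rescaling.} Put $U_j(x)=(\la_j^3\ell_j^N)^{1/2}u_j(z_j+\ell_jx)$ and $\tilde c_j(x)=c(z_j+\ell_jx)/c_{\ell_j}(z_j)$. Then $\Div(\tilde c_j^2\nabla U_j)+U_j\to0$ in $L^2$. By \eqref{MN}, $U_j$ and $\tilde c_j\nabla U_j$ are bounded in $L^2_\loc$. By Lemma \ref{Lw}, a subsequence converges, strongly in $L^2_\loc$ and weakly in $W^{1,q}_\loc$, to a solution of locally finite energy of
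\[
\Div(r^{2-2\ka}\nabla U)+U=0\quad\text{in }\R^N.
\]
Test the equations with $\varphi U_j$ and $\varphi U$, where $\varphi\in C_0^\infty$. The latter is allowed by mollification, since $r^{2-2\ka}$ is an $A_2$ weight. The local energies converge, so $\tilde c_j\nabla U_j\to r^{1-\ka}\nabla U$ strongly in $L^2_\loc$. The limit tensor $\tilde S=r^{3-3\ka}\nabla U\otimes\nabla U$ satisfies $\int_{B(0,R)}\tr\tilde S\le R$ and $\int P:\tilde S/r\le1$. The inner limit in (i) equals $\int-\eta_R'\tilde S(he+W,e)$. By the Cauchy--Schwarz inequality, the contribution of $W$ tends to zero as $R\to\infty$.

\textbf{Step 2: separation of variables.} Let $d=N/2-\ka$. The second solution of Bessel's equation gives infinite energy at the origin. Therefore
\[
U=\sum_{l\ge0}r^{-d}J_{k_l}(r^\ka/\ka)\,p_l(e),\qquad k_l=\ka^{-1}\sqrt{d^2+l(l+N-2)},
\]
where $p_l$ is a real spherical harmonic of degree $l$. The modes are orthogonal for the quadratic form $\int-\eta_R'\tilde S(e,e)$. By the asymptotics of $J_k$, the contribution of the $l$-th mode tends to $\frac\ka\pi\|p_l\|_2^2$ as $R\to\infty$. Hence $\sum\|p_l\|_2^2<\infty$.

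This contribution is also at most $C\|p_l\|_2^2$, uniformly in $l$ and $R\ge1$. Indeed $2J_k'=J_{k-1}-J_{k+1}$, we have $k_l\ge1$ for $l\ge1$, and Weber's formula \cite[\S13.31]{Wa} gives, for $k\ge0$,
\[
\int_0^\infty\exp(-t^2/L^2)J_k(t)^2\,t\,dt=\frac{L^2}2\exp(-L^2/2)\,I_k(L^2/2)\le CL,
\]
because $I_k\le I_0$. It is thus enough to compute the limit in (i) for finite sums. The asymptotics of $J_k$ then give (i) with
\[
\phi=\sqrt{\ka/\pi}\,\sum_l\exp(-i\pi k_l/2)\,p_l.
\]
If $\phi=0$, then $U=0$. Strong convergence and the first bound in \eqref{apr} give (ii).

\textbf{Step 3: proof of (iii).} We have $l+N/2-1\le\ka k_l\le l+N/2-\ka$. Hence $0\le k_{l+1}-k_l-1\le2(\ka^{-1}-1)$. Multiplication by $v\cdot e$ couples only consecutive degrees, so
\[
\int_\Sp(v\cdot e)|\phi|^2=\frac{2\ka}\pi\sum_l\cos\frac{\pi(k_{l+1}-k_l)}2\int_\Sp(v\cdot e)\,p_lp_{l+1}.
\]
Each cosine is at most $\pi(\ka^{-1}-1)$ in absolute value, and (iii) follows.

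\textbf{Step 4: proof of (iv).} Let $\mathcal L=(d^2-\Delta_\Sp)^{1/2}$ and $w(t)=\exp(it\mathcal L)\phi$. Then $(\partial_t^2-\Delta_\Sp+d^2)w=0$ and $w(\pi/\ka)=\bar\phi$.

Let $\xi\notin\supp\phi$. The odd extension of $\exp(-t\mathcal L)\phi$ to $t<0$ solves an elliptic equation with analytic coefficients near $(0,\xi)$. So $\mathcal L\phi$ is analytic near $\xi$. By the Cauchy--Kovalevskaya theorem and local uniqueness, $w$ is analytic near $(0,\xi)$.

The analytic wave front set of $w$ is a union of null bicharacteristics \cite{Ho}, and these project to great circles run at unit speed. By hypothesis, every bicharacteristic over $\{\pi/\ka\}\times\supp\phi$ starts outside $\supp\phi$ at $t=0$. Hence $\bar\phi$ is analytic near $\supp\phi$, and so on all of $\Sp$. The hypothesis also implies $\supp\phi\ne\Sp$. Therefore $\phi=0$.
\end{proof}

\subsection{The limit of the stress tensors}

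After passing to a subsequence, $S_j\,dx$ converges weakly to a measure with values in nonnegative matrices. From now on $S$ denotes this limit. It is supported in $K$, and
\begin{equation}\label{Sb}
\tr S(B(y,r))\le r,\qquad\int r_y^{-1}P_y:dS\le1\qquad\text{for all $y$ and $r$}.
\end{equation}
Estimate \eqref{rad} holds for $S$ with right side $Cm^*(z,\rho)$.

\begin{lemma}\label{Lflux}
For every $y$ there is a measure $\nu_y\ge0$ on $\Sp$ such that $\rho^{-1}S(y+\rho\,\cdot)$ converges weakly to $e\otimes e\,dr\,d\nu_y(e)$ as $\rho\to0$. If $\phi$ is any far field for $z_j=y$, then
\begin{equation}\label{order}
\int h\,d\nu_y\ge\int h|\phi|^2\qquad\text{for all }h\in\cC_{\ka(y)}.
\end{equation}
\end{lemma}

\begin{proof}
For smooth $h$, put $W=\ka^{-1}\nabla h$ and $I_h(\rho)=\int-\eta_\rho'\,dS(he+W,e)$. By \eqref{rad} and \eqref{Sb}, $I_h(\rho)$ has a limit as $\rho\to0$.

Let $S_0$ be a subsequential limit of the rescaled measures. By \eqref{Sb}, it has no mass at the origin and $P:S_0=0$. So $S_0=e\otimes e\,\tr S_0$. Using \eqref{rad} with $\zeta(r/\rho)$, we get $\int\zeta'h\,d\tr S_0=0$ for every $\zeta\in C_0^\infty(0,\infty)$. Hence $\tr S_0=dr\,d\nu$. The measure $\nu$ is determined by $\int h\,d\nu=\lim I_h(\rho)$, which proves convergence.

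It suffices to prove \eqref{order} for smooth $h$. Use \eqref{rad} with $\zeta=\eta_\rho-\eta_{R\ell_j}\ge0$ and drop the nonnegative term containing $Q_h$. Let $j\to\infty$, then $R\to\infty$ and $\rho\to0$.
\end{proof}

The next lemma will be used at the atoms of $m$.

\begin{lemma}\label{Latom}
Let $\ka=\ka(y)$, $\tau>0$ and $h-\tau\in\cC_\ka$. Then $\int h\,d\nu_y\ge0$ in each of the following cases:
\[
\text{\rm(a)}\quad2\pi(\ka^{-1}-1)\max h\le\tau;\qquad\qquad\text{\rm(b)}\quad\supp\nu_y\subset\{h\le0\}.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a far field at $y$. By \eqref{order}, it suffices to show that $\int h|\phi|^2\ge0$. In case (a), \eqref{lin} gives $h\ge\tau+v\cdot e$ with $|v|\le\max h$, and we apply Lemma \ref{Lwave}(iii). In case (b), \eqref{order} for $\max(h,0)$ shows that $\supp\phi\subset\{h\le0\}$. By \eqref{pair}, the values of $h$ at the endpoints of an arc of length $\pi/\ka$ have sum at least $2\tau$. Hence $\phi=0$ by Lemma \ref{Lwave}(iv).
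\end{proof}

Call $y$ \emph{regular} if $m(\{y\})=0$ and $\nu_y=\vartheta(\delta_\theta+\delta_{-\theta})$ for some $\vartheta\ge0$ and $\theta\in\Sp$. At such a point, $v^\perp$ denotes the component of $v$ orthogonal to $\theta$. The exact constant $\pi$ in the next lemma is essential.

\begin{lemma}\label{Lreg}
All but countably many points are regular. At a regular point $y$, for every $v\in\R^N$,
\begin{equation}\label{pi}
\liminf_{\rho\to0}\liminf_{j\to\infty}\cF_y^j\big(\eta_\rho(r_y)v\big)\ge-\pi\vartheta|v^\perp|.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Put $\Theta(y)=\nu_y(\Sp)$. Any function on $\R^N$ has at most countably many strict local maximum points. Let $y$ be neither such a point for $\Theta$ nor an atom of $m$. Then there are $z_k\to y$ with $d_k=|z_k-y|>0$, $\Theta(z_k)\ge\Theta(y)$ and $(z_k-y)/d_k\to\theta$. For small $t>0$, estimate \eqref{rad} with $h=1$ and center $z_k$ gives
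\[
\Theta(z_k)\le\int-\eta'_{td_k}(r_{z_k})\,dS(e_{z_k},e_{z_k})+Cm^*(z_k,td_k).
\]
The last term tends to zero, since $y$ is not an atom. By Lemma \ref{Lflux}, the integral tends to
\[
\int_\Sp\int_0^\infty|\eta_t'(|r\xi-\theta|)|\,\big(\xi\cdot e_\theta(r\xi)\big)^2dr\,d\nu_y(\xi).
\]
The inner integral is at most the variation of $r\mapsto\eta_t(|r\xi-\theta|)$, hence at most $2$. It vanishes unless $|\xi-\theta|\le Ct$. Letting $t\to0$, we get $\nu_y(\{\theta\})\ge\Theta(y)/2$. On the other hand, linear functions belong to $\cC_1$, so \eqref{order} gives $\int\xi\,d\nu_y=0$. These two facts imply that $y$ is regular.

\textbf{Step 2.} Let $y$ be regular. By \eqref{order} with $h=|e^\perp|$, every far field at $y$ vanishes. Thus the conclusion of Lemma \ref{Lwave}(ii) holds for the whole sequence. It follows that \eqref{rad} holds for $\zeta=\eta_\rho$, with right side $Cm^*(y,\rho)+o(1)$ as $j\to\infty$. Likewise, by \eqref{apr}, the term with $\Lambda_j$ in $\cF^j_y(\eta_\rho v)$ tends to zero.

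Let $h$ be smooth with $Q_h\ge2(v\cdot e)P$. Apply \eqref{rad} to the function $h-v\cdot e$ and the field $W=\nabla h$. By \eqref{split}, the bracket satisfies
\[
-S_j(Pv,e)+\big(Q_h-(v\cdot e)P\big):S_j\ge-r\,\Gamma_y(v):S_j.
\]
So the left side of \eqref{pi} is at least $-\vartheta(h(\theta)+h(-\theta))$.

\textbf{Step 3.} Let $t\in[0,\pi]$ be the angle between $e$ and $\theta$, and take
\[
h=|v^\perp|\Big(\frac\pi2-t\Big)\cos t+(v\cdot\theta)\,t\sin t+L\sin t.
\]
Along meridians, $Q_h$ has the eigenvalue
\[
h''+h=2|v^\perp|\sin t+2(v\cdot\theta)\cos t\ge2v\cdot e.
\]
If $N\ge3$, the other eigenvalue is $h'\cot t+h\ge(L-C|v|)/\sin t$. At each pole, for large $L$, the function $h$ is a $C^{1,1}$ function plus a positive multiple of the distance to the pole. Thus $Q_h\ge2(v\cdot e)P$ as distributions if $L$ is large. Averaging over small rotations and adding a small constant gives smooth uniform approximations with the same property. Since $h(\theta)+h(-\theta)=\pi|v^\perp|$, we obtain \eqref{pi}.
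\end{proof}

\subsection{Nonsmooth convex functions as multipliers}

\begin{lemma}\label{Lkey}
Let $G$ satisfy $\Hs G\ge\gamma I$ near $K$, where $\gamma\ge0$ is continuous. If $\int h_q^G\,d\nu_q\ge0$ at every atom $q\in K$ of $m$, then $\int\gamma\,d\tr S=0$.
\end{lemma}

\begin{proof}
Write $h_y=h_y^G$. Let $X$ equal $c\nabla G$ on a small compact neighborhood of $K$ and $0$ elsewhere.

\textbf{Step 1: a shifted mollification.} Let $\varrho\ge0$ be a mollifier supported in the unit ball, and let $Z\in C_0^\infty(\R^N;\R^N)$ satisfy $|Z|\le L$. Let $\e$ tend to zero along a sequence, and define
\[
\varphi^\e(x)=\int\varphi\big(x+\e Z(x)-\e w\big)\varrho(w)\,dw,\qquad Y_\e=(I+\e DZ)^{\top}X^\e.
\]
With $\xi'=(I+\e DZ)\xi$, we have $DY_\e(\xi,\xi)=(DX)^\e(\xi',\xi')+\e X^\e\cdot D^2Z(\xi,\xi)$. Also $|\Gamma_y(X)^\e|\le C_L/(\e+r_y)$. Therefore, on $K$,
\[
\Sym DY_\e\ge\gamma I-\int\Gamma_y(X)^\e\,dm(y)-\Big(o(1)+C_Z\int\frac\e{\e+r_y}\,dm(y)\Big)I.
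\]
By \eqref{Sb}, $\int\e(\e+r_y)^{-1}d\tr S=O(\e|\log\e|)$ uniformly in $y$.

Let $\Pi\subset K$ be finite, and put $\chi=1-\sum_{q\in\Pi}\eta_s(r_q)$, with $s$ so small that the supports in the sum are disjoint. Apply \eqref{id1} to $\chi Y_\e$ and let $j\to\infty$. Fatou's lemma applies because of Lemma \ref{Lforce}(i) and a partition of unity. We obtain
\begin{equation}\label{main}
\int dS(\nabla\chi,Y_\e)+\int\chi\gamma\,d\tr S+\int\mathcal D_\e(y)\,dm(y)\le o(1)\qquad(\e\to0),
\end{equation}
where
\[
\mathcal D_\e(y)=\liminf_{j\to\infty}\cF_y^j(\chi Y_\e)-\int\chi\,\Gamma_y(X)^\e:dS.
\]

\textbf{Step 2: a uniform bound.} Put $v_\e=\chi(y)Y_\e(y)$. If $V$ is Lipschitz and $V(y)=0$, then $\cF_y^j(V)\to\int\Gamma_y(V):dS$. Indeed, the integrands are bounded and continuous off $y$, and $\int_{B(y,r)}E_j\le r$. Hence
\begin{equation}\label{De}
\mathcal D_\e(y)=\liminf_{j\to\infty}\cF_y^j(\eta_\e v_\e)+\int R_\e:dS,\qquad R_\e=\Gamma_y(\chi Y_\e-\eta_\e v_\e)-\chi\,\Gamma_y(X)^\e,
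\end{equation}
where $\eta_\e=\eta_\e(r_y)$. For small $\e$,
\begin{equation}\label{Re}
|R_\e|\le\frac{C_L\,\e}{(\e+r_y)^2}+\frac{C_Z\,\e}{\e+r_y}.
\end{equation}
For $r_y\le2(L+2)\e$, this follows from $|D(\chi Y_\e)|\le C/\e$. For larger $r_y$, it follows from $Y_\e-X^\e=O(\e)$ and the fact that the coefficients of $\Gamma_y$ have gradient $O(r_y^{-2})$.

By Lemma \ref{Lforce}(i) and \eqref{Sb}, we get $\sup_y|\mathcal D_\e(y)|\le C_L$ for small $\e$. Here $C_L$ depends on $Z$ only through $L$, and not on $\Pi$ or $s$. Moreover $\mathcal D_\e(y)\to0$ if $y\in\Pi$ or $y\notin K$.

\textbf{Step 3: removing the cutoff.} Let $q\in\Pi$. By Lemma \ref{Ltan}, on $\{s\le r_q\le2s\}$ we have $Y_\e\cdot e_q\ge h_q(e_q)-Cm^*(q,s)-o(1)$, uniformly as $\e\to0$. By \eqref{Sb}, the contribution of $P_qY_\e$ to the first term of \eqref{main} tends to zero with $s$, uniformly in small $\e$.

Suppose now that $\mathcal B\subset K$ is a Borel set and $t\ge0$, and that $\liminf_\e\mathcal D_\e\ge-t$ on $K\setminus\mathcal B$ for all small $s$. Let $\e\to0$ and then $s\to0$ in \eqref{main}. Fatou's lemma and Lemma \ref{Lflux} give
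\begin{equation}\label{main2}
\sum_{q\in\Pi}\int h_q\,d\nu_q+\int\gamma\,d\tr S\le t\,m(K)+C_L\,m(\mathcal B\setminus\Pi).
\end{equation}
First take $Z=0$ and $\mathcal B=K$. Since $\Pi$ is arbitrary, $\int h_y\,d\nu_y>0$ for at most countably many $y$. By Lemma \ref{Lreg} and \eqref{pair}, there is a countable set outside which every $y\in K$ is regular and satisfies
\begin{equation}\label{aff}
\vartheta\,\big(h_y(\theta)+h_y(-\theta)\big)=0.
\end{equation}

\textbf{Step 4: the commutator at such a point.} The tangent $G_0=rh_y(e)$ is convex in the Euclidean sense and homogeneous of degree one. By Lemma \ref{Ltan}, $v_\e\to v=\chi(y)(\nabla G_0*\varrho)(Z(y))$. Also $\e R_\e(y+\e x)$ converges, locally uniformly off the origin, to
\[
\Gamma_0(V)(x)-\chi(y)\big(\Gamma_0(\nabla G_0)*\varrho\big)(x+Z(y))
\]
for some field $V$. By \eqref{Re} and Lemma \ref{Lflux}, $\int R_\e:dS$ tends to $\vartheta$ times the integral of the $(\theta,\theta)$ entry of this matrix over the line $\R\theta$. If $\vartheta=0$, then \eqref{pi} already gives $\liminf\mathcal D_\e(y)\ge0$.

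Let $\vartheta>0$. For any field $V$ we have $\Gamma_0(V)(\theta,\theta)=-V\cdot x^\perp/|x|^2$, which vanishes on $\R\theta$. By \eqref{aff} and sublinearity, $G_0(x)=G_0(x^\perp)+h_y(\theta)\,x\cdot\theta$. Consequently
\[
\nabla G_0\cdot x^\perp=G_0(x^\perp),\qquad|(\nabla G_0)^\perp|\le h^*(y):=\max_{\xi\in\Sp,\ \xi\perp\theta}h_y(\xi).
\]
In particular $|v^\perp|\le\chi(y)h^*(y)$. Moreover,
\[
\int_\R\frac{G_0(x^\perp)}{t^2+|x^\perp|^2}\,dt=\pi\,h_y\Big(\frac{x^\perp}{|x^\perp|}\Big).
\]
Inserting this and \eqref{pi} into \eqref{De}, we find
\begin{equation}\label{shift}
\liminf_{\e\to0}\mathcal D_\e(y)\ge\pi\vartheta\chi(y)\bigg[\int h_y\Big(\frac{(Z(y)-w)^\perp}{|(Z(y)-w)^\perp|}\Big)\varrho(w)\,dw-h^*(y)\bigg].
\end{equation}

\textbf{Step 5: the choice of the shift.} The maps $y\mapsto\nu_y$ and $y\mapsto h_y$ are pointwise limits of continuous maps. So, on the set of points in Step 4 with $\vartheta>0$, we can choose a Borel unit vector $\xi(y)\perp\theta$ at which $h^*(y)$ is attained. The $h_y$ are uniformly Lipschitz and $\vartheta\le1$. Hence, for large $L$, the right side of \eqref{shift} is at least $-C/L$ whenever $|Z(y)-L\xi(y)|\le1$.

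Fix $L$. By Lusin's theorem there is a smooth $Z$ with $|Z|\le L$ that satisfies this condition except on a set of $m$-measure less than $(LC_L)^{-1}$. Let $\mathcal B$ be the union of this set and the countable set of Step 3. Choose a finite set $\Pi$ of atoms such that $m(\mathcal B\setminus\Pi)<2(LC_L)^{-1}$. By \eqref{main2} and the hypothesis, $\int\gamma\,d\tr S\le C/L$. Now let $L\to\infty$.
\end{proof}

\subsection{Conclusion of the argument}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
\textbf{Step 1: $S=0$.} Let $\psi$ be strictly convex on a bounded neighborhood of $K$, and take $G_q$ and $\tau$ from Lemma \ref{Lweight}(ii). Let $q_1,q_2,\dots$ be the atoms of $m$ in $K$. Choose $w_n>0$ with $\sum w_n<\infty$ and, if there are infinitely many atoms, $w_n/m(\{q_n\})\to\infty$. Then
\[
F=\psi+\sum_nw_nG_{q_n}
\]
satisfies $\Hs F\ge\gamma_1I$ for a constant $\gamma_1>0$. The functions $h_n=h^F_{q_n}$ are uniformly bounded, and $h_n-\tau w_n\in\cC_{\ka(q_n)}$. By Lemma \ref{Latom}(a), the set
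\[
\mathcal I=\Big\{n:\int h_n\,d\nu_{q_n}<0\Big\}
\]
is finite.

Suppose that $\mathcal I\neq\emptyset$, and choose $k\in\mathcal I$ with $F(q_k)$ maximal. Put $G=\Phi(F)$ with $\Phi(t)=(t-F(q_k))_+^3$. Then $h^G_{q_n}=\Phi'(F(q_n))h_n$, which vanishes for $n\in\mathcal I$. So Lemma \ref{Lkey} applies with $\gamma=\gamma_1\Phi'(F)$, and $S=0$ on $\{F>F(q_k)\}$. By Lemmas \ref{Ltan} and \ref{Lflux}, $\nu_{q_k}$ is supported in $\{h_k\le0\}$. Lemma \ref{Latom}(b) then gives $k\notin\mathcal I$, a contradiction.

Thus $\mathcal I=\emptyset$, and Lemma \ref{Lkey} with $G=F$ gives $S=0$. Since $E_j=2\tr S_j-\Lambda_j$, it follows that $\int E_j\to0$.

\textbf{Step 2: a local vanishing property.} We claim that, for bounded $z_j$ and $\rho_j\le1$,
\begin{equation}\label{van}
m^*(z_j,\rho_j)\to0\ \text{ and }\ \frac1{\rho_j}\int_{B(z_j,2\rho_j)}E_j\to0\qquad\Longrightarrow\qquad\cN_j(z_j,\rho_j)\to0.
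\end{equation}
We may pass to subsequences, and so assume that $\ka(z_j)$ converges. Let $\ell_j=\ell_j(z_j)$. If $\rho_j/\ell_j$ is bounded, then \eqref{apr} gives $\int_{B(z_j,\rho_j)}E_j/r\to0$, and the claim follows.

Let $\rho_j/\ell_j\to\infty$. Estimate \eqref{rad} with $h=1$ and $W=0$ gives, uniformly for $R\ell_j\le s\le\rho_j$,
\begin{equation}\label{mor}
\int-\eta_s'\,S_j(e,e)+\ka(z_j)\int\frac{\eta_{\rho_j}-\eta_s}r\,P:S_j\le CR^{-\sigma}+o(1).
\end{equation}
Taking $s=R\ell_j$, we see that the far field vanishes. By Lemma \ref{Lwave}(ii), the ball $B(z_j,2R\ell_j)$ contributes $o(1)$ to each of the three terms in $\cN_j(z_j,\rho_j)$.

Outside this ball, \eqref{mor} bounds the second term by $CR^{-\sigma}+o(1)$. Integrating \eqref{mor} in $s$ gives the same bound for $s^{-1}\int_{B(z_j,s)}\tr S_j$. The first term is then bounded in the same way, by $E_j=2\tr S_j-\Lambda_j$ and \eqref{apr}. For the third term, use \eqref{rad} with $h=0$ and $\zeta=\eta_s-\eta_{R\ell_j}$. Letting $R\to\infty$ proves \eqref{van}.

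\textbf{Step 3: $\cN_j\to0$.} Choose $y_j$ with $\cN_j(y_j,\infty)\ge1/2$. Since $\int E_j\to0$, this sequence is bounded, and we may assume $y_j\to y$. Apply \eqref{van} with $z_j=y$ and with $\rho_j\to0$ so slowly that $\int E_j=o(\rho_j)$. This gives $\cN_j(y,\infty)\to0$. In particular $d_j=|y_j-y|>0$ for large $j$.

Choose $L_j\to\infty$ with $L_j\cN_j(y,\infty)\to0$, and now put $\rho_j=d_j/L_j$. Then $m^*(y_j,\rho_j)\to0$ by dominated convergence, and
\[
\int_{B(y_j,2\rho_j)}E_j\le2d_j\,\cN_j(y,\infty)=o(\rho_j).
\]
Hence $\cN_j(y_j,\rho_j)\to0$ by \eqref{van}. The set $B(y,2d_j)\setminus B(y_j,\rho_j)$ contributes at most $CL_j\cN_j(y,\infty)$ to $\cN_j(y_j,\infty)$. On $\{r_y\ge2d_j\}$, the integrands centered at $y_j$ and at $y$ differ by $O(d_jr_y^{-2}E_j)$, and the balls $B(y_j,s)$ and $B(y,s)$ differ only where $s/2\le r_y\le2s$. So this region contributes at most $C\cN_j(y,\infty)$. Therefore $\cN_j(y_j,\infty)\to0$. This contradiction excludes \eqref{contra} and proves the theorem.
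\end{proof}

\section{Unique continuation}\label{S6}

We use two known results. The first is due to Stein \cite{St}. For $N\ge3$ there is $\e_N>0$ with the following property: if $v\in W_\loc^{2,2N/(N+2)}$ solves $\Delta v=Vv$ in a connected open set, $\lim_{r\to0}\|V\|_{L^{N/2,\infty}(B(y,r))}\le\e_N$ at every point $y$, and $v$ vanishes on a nonempty open subset, then $v=0$.

The second is due to Iwaniec and \v Sver\'ak \cite{IS}. A map $\Psi\in W^{1,2}_\loc$ from a planar domain to $\R^2$ that satisfies $|D\Psi|^2\le k\det D\Psi$ with $k\in L^1_\loc$ is constant or open.

\begin{proof}[\bf Proof of Theorem \ref{T2}]
We may assume that $u$ is real. By the Sobolev inequality of Lemma \ref{Lw}(ii) and Moser iteration, $u$ is bounded. Removing a finite set does not disconnect $\Om$. So it suffices to prove unique continuation near points at which $m(\{y\})$ is below a fixed small number.

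Let $N\ge3$ and $v=cu$. Then $\nabla v=c\nabla u+vb$, and
\[
\Div(c\nabla u)=-\la^2u/c-cb\cdot\nabla u,\qquad\Div(vb)=b\cdot\nabla v+v\Div b.
\]
These identities follow by testing with $\varphi/c^\delta$ and by replacing $b$ with $b^\delta$, since $b^\delta\to b$ in $L^2_\loc$. Hence $\Delta v=Vv$, where
\[
V=\Div b+|b|^2-\frac{\la^2}a,\qquad|V|\le C\int r_z^{-2}\,dm(z)+\frac{\la^2}a.
\]
We have $1/a\in L^{N/2}_\loc$, so Minkowski's inequality gives $\lim_{r\to0}\|V\|_{L^{N/2,\infty}(B(y,r))}\le Cm(\{y\})$. Since $v$ is bounded and $2N/(N+2)<N/2$, it has the required regularity. Stein's theorem applies.

Let $N=2$, and let $B$ be a small disc whose double has $\mu$-measure less than $1-\bar m$. By Lemma \ref{Lw}(ii) and Stampacchia's truncation argument, the inverse $A_B^{-1}$ of the Dirichlet operator in $B$ has small norm on $L^\infty$ when $B$ is small. It preserves positivity. Hence $u_*=\sum_{n\ge0}(\la^2A_B^{-1})^n1$ solves the same equation as $u$ in $B$, and $1\le u_*\le2$.

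Lemma \ref{Ldecay} gives, locally in $B$,
\[
\int_{B(z,r)}a\big(|\nabla u|^2+|\nabla u_*|^2\big)\le Cr^{1-\bar m}.
\]
By Jensen's inequality, $1/a$ is bounded on $B$ by a multiple of an average of functions $r_z^{-t}$ with a fixed $t<1-\bar m$. Therefore $u,u_*\in H^1_\loc(B)$.

The quotient $w=u/u_*$ solves $\Div(\tilde a\nabla w)=0$ with $\tilde a=au_*^2$. Define $\tilde w$ by $\nabla\tilde w=\tilde a(-\partial_2w,\partial_1w)$. Then $\Psi=(w,\tilde w)$ belongs to $W^{1,2}_\loc$, and $|D\Psi|^2=(\tilde a+1/\tilde a)\det D\Psi$. If $u$ vanishes on a nonempty open subset of $B$, then $\Psi$ is not open. So $\Psi$ is constant, and $u=0$ in $B$.
\end{proof}

\section{Observability inequality and exact controllability}\label{S7}

We use the following criterion \cite{Liu,Mi}. Let $\mathbb A$ be skew-adjoint and $\mathbb B$ bounded. The group generated by $\mathbb A$ is exactly observable through $\mathbb B$ in some time if and only if
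\begin{equation}\label{hautus}
\|z\|\le C\big(\|(\mathbb A-i\la)z\|+\|\mathbb Bz\|\big)\qquad\text{for all }\la\in\R,\ z\in D(\mathbb A).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
In the variables $w^\pm=z_1\pm i\sqrt Az_0$, the wave group has the generator $\mathbb A=(i\sqrt A,-i\sqrt A)$, and $\mathbb Bz=\chi_\om(w^++w^-)/2$. Suppose that \eqref{hautus} fails along unit vectors $(w_j^+,w_j^-)$ and numbers $\la_j$. If $\la_j$ has a bounded subsequence, compactness of $A^{-1}$ gives an eigenfunction vanishing on $\om$. This contradicts Theorem \ref{T2}.

By symmetry we may assume $\la_j\to+\infty$, and then $w_j^-\to0$. Let $\la_ju_j$ be the spectral projection of $w_j^+$ onto $|\sqrt A-\la_j|\le1$. Then
\[
\|\la_ju_j\|_{L^2(\Om)}\to1,\qquad\|\la_ju_j\|_{L^2(\om)}\to0,\qquad f_j=(A-\la_j^2)u_j\to0\ \text{ in }L^2.
\]
By \eqref{collar}, $\Om\setminus\om$ is compact. Choose $\chi\in C_0^\infty(\Om)$ equal to $1$ near this set and supported in the domain of the strictly convex function. Choose $\chi_1\in C_0^\infty(\om)$ equal to $1$ near $\supp\nabla\chi$. Testing with $\chi_1^2\bar u_j$ shows that $\chi_1u_j\to0$ in $\Hz(\Om)$.

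Since $\Div b^\delta\ge0$, integration by parts in $\int(a^\delta)^2|\varphi|^2\Div b^\delta$ and Fatou's lemma give the Hardy inequality
\[
\|a\,|b|\,\varphi\|_2\le\tfrac12\|a\nabla\varphi\|_2,\qquad\varphi\in\Hz(\Om).
\]
Applying it to $\chi_1u_j$, we get
\[
(A-\la_j^2)(\chi u_j)=\chi f_j-2a\nabla\chi\cdot\nabla u_j-a(\Delta\chi+2b\cdot\nabla\chi)u_j\to0\quad\text{in }L^2.
\]
Theorem \ref{T1} gives $\la_j\chi u_j\to0$. Hence $\la_ju_j\to0$ in $L^2(\Om)$, a contradiction. This proves \eqref{hautus}, and therefore \eqref{obs}. Exact controllability follows by the Hilbert uniqueness method.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
(i) Combine Lemma \ref{Lweight}(i) with Theorem \ref{T3}.

(ii) Cover $\overline\Om$ by the neighborhoods of Lemma \ref{Lweight}(i), and let $d_0$ be a Lebesgue number of this cover. The pieces of $\Om\setminus\om$ have disjoint neighborhoods, each carrying a strictly convex function. So Theorem \ref{T3} applies.

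(iii) Let $a=|x-x_0|\,|x+x_0|$. A two-plane through $\pm x_0$ is totally geodesic by symmetry. Identify it with $\mathbb C$ so that $x_0=1$. The substitution $z=\cosh w$ turns the metric $|dz|^2/|z^2-1|$ into $|dw|^2$. Hence the ellipses with foci $\pm x_0$ are closed geodesics.

For $\alpha>2$, let $\mu$ have a smooth radial density of mass $\alpha$. Then $r/c(r)$ tends to zero at $0$ and at $\infty$. At a radius where it is maximal, great circles are closed geodesics.

In both cases, take a ball $\Om$ containing such a geodesic and a region $\om$ whose closure avoids it. Near the geodesic, $a$ is smooth and positive. For every $T$, Gaussian beams \cite{Ra} give approximate solutions supported in any prescribed neighborhood of the geodesic, with unit initial energy and with errors tending to zero in $L^2(Q)$. By the energy estimate, the exact solutions with the same data violate \eqref{obs}. By duality, exact controllability fails.
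\end{proof}

\section{Concluding Remarks}\label{S8}

For coefficients of the form \eqref{a} and controls acting near the whole boundary, the results above answer the question raised in \cite{YW}. When the total order of degeneracy is less than two, the multiplier is the gradient of a nonsmooth convex function, and neither the number nor the position of the degenerate points affects controllability. Theorem \ref{T4}(iii) shows that controls around the individual points cannot replace a global condition.

Several questions remain open. The proof gives no value for the control time or the cost, and we do not know whether they can be bounded in terms of $\Om$, $\om$, a ball containing $\supp\mu$, and $2-\mu(\R^N)$ alone. We have not treated controls near only a part of the boundary, which \cite{YW} allows for a single point. Finally, convexity is only a sufficient condition. A necessary and sufficient one would require a notion of ray for metrics with a dense set of cone points.

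\begin{thebibliography}{99}\small
\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa, G. Leugering, Control and stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55 (2017).
\bibitem{AA} W. K. Allard, F. J. Almgren, The structure of stationary one dimensional varifolds with positive density, \emph{Invent. Math.} 34 (1976).
\bibitem{BC} J. Bai, S. Chai, Exact controllability of wave equations with interior degeneracy and one-sided boundary control, \emph{J. Syst. Sci. Complex.} 36 (2023).
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992).
\bibitem{BW} D. Baskin, J. Wunsch, Resolvent estimates and local decay of waves on conic manifolds, \emph{J. Differential Geom.} 95 (2013).
\bibitem{Bu} N. Burq, Semi-classical estimates for the resolvent in nontrapping geometries, \emph{Int. Math. Res. Not.} (2002).
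\bibitem{BDL} N. Burq, B. Dehman, J. Le Rousseau, Measure propagation along a $C^0$-vector field and wave controllability on a rough compact manifold, arXiv:2306.01023.
\bibitem{CZ} C. Castro, E. Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, \emph{Arch. Ration. Mech. Anal.} 164 (2002).
\bibitem{CG} J. Cheeger, D. Gromoll, On the structure of complete manifolds of nonnegative curvature, \emph{Ann. of Math.} 96 (1972).
\bibitem{CT} J. Cheeger, M. Taylor, On the diffraction of waves by conical singularities I, II, \emph{Comm. Pure Appl. Math.} 35 (1982).
\bibitem{DL} R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989).
\bibitem{EIMO} S. Ervedoza, A. Imba, A. Mercado, A. Osses, Observability of wave and plate equations with rough coefficients and interfaces: a multiplier approach, arXiv:2608.00912.
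\bibitem{FKS} E. Fabes, C. Kenig, R. Serapioni, The local regularity of solutions of degenerate elliptic equations, \emph{Comm. Partial Differential Equations} 7 (1982).
\bibitem{Gu} M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, \emph{SIAM J. Control Optim.} 52 (2014).
\bibitem{Hi} P. Hintz, Semiclassical propagation through cone points, arXiv:2101.01008.
\bibitem{Ho} L. H\"ormander, Uniqueness theorems and wave front sets for solutions of linear differential equations with analytic coefficients, \emph{Comm. Pure Appl. Math.} 24 (1971).
\bibitem{IS} T. Iwaniec, V. \v Sver\'ak, On mappings with integrable dilatation, \emph{Proc. Amer. Math. Soc.} 118 (1993).
\bibitem{Liu} K. Liu, Locally distributed control and damping for the conservative systems, \emph{SIAM J. Control Optim.} 35 (1997).
\bibitem{MW} R. Melrose, J. Wunsch, Propagation of singularities for the wave equation on conic manifolds, \emph{Invent. Math.} 156 (2004).
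\bibitem{Mi} L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, \emph{J. Funct. Anal.} 218 (2005).
\bibitem{Mo} C. S. Morawetz, Time decay for the nonlinear Klein--Gordon equation, \emph{Proc. Roy. Soc. London Ser. A} 306 (1968).
\bibitem{Pe} G. Perelman, Elements of Morse theory on Aleksandrov spaces, \emph{St. Petersburg Math. J.} 5 (1994).
\bibitem{PV} B. Perthame, L. Vega, Morrey--Campanato estimates for Helmholtz equations, \emph{J. Funct. Anal.} 164 (1999).
\bibitem{Pet} P. Petersen, \emph{Riemannian Geometry}, 3rd ed., Springer, 2016.
\bibitem{Ra} J. Ralston, Gaussian beams and the propagation of singularities, in \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 1982.
\bibitem{St} E. M. Stein, Appendix to ``Unique continuation'' by D. Jerison and C. Kenig, \emph{Ann. of Math.} 121 (1985).
\bibitem{TS} R. Temam, G. Strang, Functions of bounded deformation, \emph{Arch. Ration. Mech. Anal.} 75 (1980).
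\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor, Y. Zhou, Approximation and boundary stabilization of wave equations with interior point degeneracy, arXiv:2612.24308.
\bibitem{YG} D.-H. Yang, B.-Z. Guo, Approximation of degenerate hyperbolic equations with interior degeneracy and applications to controllability, arXiv:2605.09069.
\bibitem{YW} D. Yang, W. Wu, On controllability of a class of $N$-dimensional hyperbolic equations with internal single-point degeneracy, arXiv:2605.05142.
\bibitem{Yao} P.-F. Yao, On the observability inequalities for exact controllability of wave equations with variable coefficients, \emph{SIAM J. Control Optim.} 37 (1999).
\end{thebibliography}

\end{document}
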